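# The Cost of an Outlier in Networks with Missing Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much $s$ arbitrary outliers can damage inference on the other nodes of a sparse network, whose connection probabilities are at most $\rho$ and whose degrees are of order $d=\rho n$. In the bound of Gaucher, Klopp and Robin, each outlier adds at least $\rho d$ to the squared error. We show that in homophilic networks of bounded rank the correct cost is $\rho\sqrt d$. The lower bound holds already for two balanced communities with known parameters, and uses outliers whose links depend on those of the inliers. The upper bound grows only by a factor $\sqrt{1+\log(1/p)}$ when a fraction $p$ of the pairs is observed. Without homophily the cost is polynomially larger. Our example also forces any method to misclassify of order $s/\sqrt d$ inliers, and semidefinite programming attains this number for fixed $p$.

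## 1 Introduction

Network data often contain a few nodes, such as fake accounts, whose links follow no model. In addition, many pairs of nodes are never examined. Nothing can be predicted about the outliers themselves, so the relevant question is how much they damage predictions for the other nodes, the inliers.

Gaucher, Klopp and Robin [12] consider $n$ nodes, of which $s$ are outliers. The inliers connect according to a matrix $L^*$ of rank $k$ with entries in $[0,\rho]$. When each pair is observed with probability $p$, their Corollary 1 bounds the error on the set $I$ of pairs of inliers by

$$\|(\widehat L-L^*)_{|I}\|_F^2\le C\Big(\frac{\rho kn}{p}+\rho(\rho\vee\gamma)sn\Big),\tag{1}$$

where $\gamma$ bounds the connection probabilities of the outliers. With $d=\rho n$, each outlier is charged at least $\rho d$, the price of losing a whole row of $L^*$. They give no lower bound for this term.

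The usual lower bounds of robust estimation do not apply here, because they count errors on the corrupted data. This is the case in robust matrix completion [14]. It is also the case in community detection, where Liu and Moitra [16] show that $s$ corrupted nodes cause of order $s$ errors among all nodes; see [10, 13] for further work on robust community detection and [1] for the edge density. Cai and Li [6] classify all inliers correctly when $s\le cd$. To our knowledge, the optimal error on the inliers beyond that range was not known.

We use the outliers of [6], whose links may depend on the graph of the inliers. The model of [12] is presented as containing that of [6], although its analysis treats all edges as independent. Our upper bounds cover both cases. Our lower bounds use the dependence.

Theorem 1 shows that the outliers can force a squared error of order $\rho s\sqrt d$, and $s/\sqrt d$ misclassified inliers. Theorem 2 attains the first rate, up to $\sqrt{1+\log(1/p)}$, for every positive semidefinite $L^*$ of bounded rank. For such networks the outlier term $\rho sd$ can therefore be divided by essentially $\sqrt d$, and by no more. Proposition 1 shows that positive semidefiniteness is needed, and Theorem 3 attains the classification rate.

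Several ingredients come from earlier work. Confusing the rows and columns of a grid is an idea of Steinhardt [18], who used it for semi-random planted cliques. Our aggregation combines sleeping experts [11] with the update of [8]. Such aggregation, and decision lists of experts, are used in multi-group learning [17, 19]. Weights under a spectral constraint are standard in robust statistics [9], and our initial clustering is modelled on [16]. That subsampling weakens adaptive adversaries is known for i.i.d. samples [4].

### 1.1 Example: a grid of suspects

Take two communities, $+$ and $-$, and arrange about $s$ further nodes in an $m\times m$ grid, with $u\approx s/d$ nodes in each cell. All grid nodes are well connected to both communities. The excess links from row $a$ to community $-$ end in a random set $D_a$ of about $s$ nodes. Likewise, the excess links from column $b$ to community $+$ end in a random set $D'_b$.

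One explanation of this graph is that row $a$ belongs to $+$, while $D_a$ and the rest of the grid are outliers. The links from this row to $+$ look perfectly random, since each of its cells uses a different set $D'_b$. An equally valid explanation is that column $b$ belongs to $-$. Whichever label a grid node receives, it is wrong in one of these explanations. Each row and column contains $um\approx\sqrt{su}\approx s/\sqrt d$ nodes.

### 1.2 Organisation of the paper

Section 2 gives the model, Section 3 the estimators and Section 4 the results. All proofs are in Appendix A.

### 1.3 Notations

- The Frobenius, operator, nuclear and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. The Euclidean norm is $\|\cdot\|$.
- The entrywise product is $\odot$, the $i$-th row of $M$ is $M_i$, and $M_{|S}$ is $M$ with the entries outside $S$ set to zero.
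- The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 General model

**Connections between inliers.** An unknown set $\mathcal I\subset[n]$ contains at least $n-s$ nodes, where $1\le s\le n/2$. Let $I=\mathcal I\times\mathcal I$. The matrix $L^*$ is symmetric, supported on $I$, of rank at most $k$, and has entries in $[0,\rho]$ with $\rho\le1/2$. For $i<j$ in $\mathcal I$, the entries $A_{ij}$ of the adjacency matrix are independent Bernoulli$(L^*_{ij})$ variables. We put $d=\rho n$ and $\Sigma=(A-L^*)_{|I}$.

We call the network *homophilic* if $L^*\succeq0$. In the terms of [12], every latent attribute then has positive homophily. A special case is the *two-block model*,
$$L^*_{ij}=\rho(3+z_iz_j)/4,\qquad z\in\{\pm1\}^{\mathcal I},$$
with at least $n/2-s$ nodes in each community.

**Connections of outliers.** The other edges are arbitrary and may depend on $A_{|I}$.

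**Missing data pattern.** We observe $\Omega$ and $\Omega\odot A$. The symmetric mask $\Omega$ is independent of $A$, and its entries above the diagonal are independent Bernoulli$(p)$ variables. We put $\ell=1+\log(1/p)$, so that $\ell\le1/p$.

**Risks.** Let $\mathcal R$ be the minimax value of $\mathbb E\|(\widehat L-L^*)_{|I}\|_F^2$ over this model, and $\mathcal R_+$ its value over homophilic networks. In the two-block model, $\mathrm{err}(\hat z)$ is the number of misclassified inliers, minimised over a global change of sign. Estimators may be randomised and may use $k,s,\rho,p$.

## 3 Estimation procedure

### 3.1 Aggregation

Using auxiliary randomness, write $\Omega$ as the union of three independent masks $\Omega^0,\Omega^1,\Omega^2$ of rate $p'=1-(1-p)^{1/3}\ge p/3$. Let $M=\lceil p'n^2/8\rceil$.

Given its size, a mask is a uniformly random set of pairs. If it has at least $M$ pairs, it therefore lets us simulate $M$ independent uniform draws $e_t\in[n]^2$ with known values $A_{e_t}$: take the next pair of the mask, in random order, whenever a new pair is needed. If $\Omega^1$ or $\Omega^2$ is too small, we return $0$.

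The aggregation takes a finite set $\mathcal A$ of experts with matrices $F^a\in[-\rho,\rho]^{n\times n}$. It also takes a kernel $\kappa$ and a bonus $g$, both depending on a probability vector $\pi$ on $\mathcal A$, such that

$$\kappa_e(a,b)=\kappa_e(b,a)\ge0,\qquad\sum_b\pi_b\kappa_e(a,b)\le1,\qquad0\le g(a)\le12\rho n^2.\tag{2}$$

The score of $a$ on the pair $e$ is

$$x_e(a)=\frac1{48\rho}\sum_b\pi_b\kappa_e(a,b)\,(F^a_e-F^b_e)\Big(A_e-\frac{F^a_e+F^b_e}2\Big).$$

**Algorithm 1.** Give every expert weight $1$. For $t=1,\dots,M$, let $\pi^t$ be the normalised weights, and multiply the weight of each $a$ by $1+x_{e_t}(a)+g(a)/(48\rho n^2)$, evaluated at $\pi^t$. Return $\hat\pi=\pi^t$ for a uniformly random $t$.

### 3.2 Connection probabilities

**Step 1: a first fit.** Let $Y=\Omega^0\odot A/p'$ and $\lambda=C_0\sqrt{d/p}$, with $C_0$ a large constant. Call a set $J$ with $|J|\ge n-s$ *admissible* if
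$$\|(Y-L_J)_{|J\times J}\|_{op}\le\lambda$$
for some matrix $L_J$ that the model under consideration allows for the inlier set $J$. Fix one such $L_J$ for each admissible $J$. Choose an admissible set $J_0$, returning $0$ if there is none, and put $T=[n]\setminus J_0$.

**Step 2: a rough estimate $X$ of the rows in $T$.** In the general model, take $X=0$ and $\tau=4\rho^2n$.

In the homophilic model, put $\tau_0=4(\rho\lambda+\rho^2s)$ and $\tau=168\tau_0$. Write $(L_{J_0})_{ij}=\langle\xi_i,\xi_j\rangle$ with $\xi_j\in\mathbb R^k$, so that $\|\xi_j\|\le\sqrt\rho$, and $\xi_j=0$ for $j\in T$. Let $\mathcal B$ be a $\sqrt{\rho s/n}$-net of the ball of radius $\sqrt\rho$ in $\mathbb R^k$, of size at most $(3\sqrt{n/s})^k$.

An expert $a$ consists of a set $J_a$ of at least $n-s$ nodes and vectors $\beta_i\in\mathcal B$, $i\in T$. It predicts $F^a_{ij}=\langle\beta_i,\xi_j\rangle$ on the rows in $T$, and $0$ elsewhere. Two experts *conflict on row $i$* if $i\in T\cap J_a\cap J_b$ and $\|F^a_i-F^b_i\|^2>20\tau_0$. With $w_i=\pi\{b:i\in J_b\}$ and $\bar w_i=w_i\vee d^{-1/2}$, set

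$$\kappa_{ij}(a,b)=\frac{\mathbf 1\{a,b\text{ conflict on row }i,\ j\in J_a\cap J_b\}}{\bar w_i},\qquad g(a)=\rho\sqrt d\sum_{i\in T\cap J_a}\frac1{\bar w_i}.$$

Run Algorithm 1 on $\Omega^1$. For each $i\in T$, draw $b$ from $\hat\pi$ conditioned on $i\in J_b$, and put $X_i=F^b_i$.

**Step 3: refinement.** The experts are now the admissible sets, with $F^J=L_J$. Let $N=\lceil\sqrt{s\tau/(\rho kn\ell)}\rceil$ and

$$S_J=\Big\{i\in T\cap J:\sum_{j\in J}(L_J-X)_{ij}^2\le\tau\Big\},\qquad\mathcal W_J=\{(i,j)\in S_J\times J:i\ne j\}.$$

With $W_e=\pi\{J:e\in\mathcal W_J\}$ and $0/0=0$, set

$$\kappa_e(J,J')=\mathbf 1\{e\in\mathcal W_J\cap\mathcal W_{J'}\}\frac{1-(1-W_e)^N}{W_e},\qquad g(J)=\sum_{e\in\mathcal W_J}(1-W_e)^N(L_J-X)_e^2.$$

Run Algorithm 1 on $\Omega^2$ and draw $J_1,\dots,J_N$ independently from $\hat\pi$. For $e\in T\times[n]$, put $\widehat L_e=(L_{J_l})_e$ for the first $l\ge1$ with $e\in\mathcal W_{J_l}$, and $\widehat L_e=X_e$ if there is none. Fill $J_0\times T$ by symmetry, and put $\widehat L=L_{J_0}$ on $J_0\times J_0$.

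Steps 2 and 3 both satisfy (2). This estimator takes exponential time.

### 3.3 Communities

For the two-block model, let $\bar Y=\Omega\odot A$, $\bar d=pd$ and $\bar\lambda=C_0\sqrt{\bar d}$.

**Algorithm 2.**

1. Find $o\in[0,1]^n$ and symmetric matrices $W\in[0,1]^{n\times n}$, $F\in[0,p\rho]^{n\times n}$ with $\sum_io_i\le s$, $W_{ij}\ge1-o_i-o_j$ and $\|W\odot\bar Y-F\|_{op}\le\bar\lambda$. Let $\hat z$ be the signs of the leading eigenvector of $F-\frac34p\rho\mathbf 1\mathbf 1^\top$.
2. For each node $i$ and sign $\sigma$, let $H_{i\sigma}$ be the set of vectors $y-f$ with
$$0\le y_j\le\bar Y_{ij}\mathbf 1\{\hat z_j=\sigma\},\qquad\sum_jy_j\ge0.4\bar d,\qquad0\le f_j\le p\rho.$$
Over $\omega_{i\sigma}\in[0,1]$ and $h_{i\sigma}\in H_{i\sigma}$, with $\omega_{i\sigma}=0$ if $H_{i\sigma}$ is empty, solve
$$\max\ \sum_i\min(\omega_{i+}+\omega_{i-},\bar d^{-1/2})\quad\text{subject to}\quad\sum_{i,\sigma}\omega_{i\sigma}h_{i\sigma}h_{i\sigma}^\top\preceq\bar\lambda^2\,\mathrm{Id}.\tag{3}$$
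Replace each $\hat z_i$ by a sign maximising $\omega_{i\sigma}$.
3. Perform step 2 a total of $\lceil3\log_2n\rceil$ times.

By a Schur complement, (3) is a semidefinite program in the variables $(\omega_{i\sigma},\omega_{i\sigma}h_{i\sigma})$.

## 4 Theoretical analysis

Throughout we make the degree assumption of [12].

**Assumption 1.** $n\ge3$ and $pd\ge\log n$.

### 4.1 Lower bound

**Theorem 1.** *Let $16d\le s\le n/4$. Even when $p=1$, all estimators satisfy*
$$\sup\mathbb E\|(\widehat L-L^*)_{|I}\|_F^2\ge\frac{\rho s\sqrt d}{700},\qquad\sup\mathbb E\,\mathrm{err}(\hat z)\ge\frac{s}{43\sqrt d},$$
*where the suprema are over the two-block model.*

The condition $s\le cd$ for exact recovery in [6] is thus sharp up to a constant. Moreover, at $s=16d$ the number of errors is already of order $\sqrt d$.

### 4.2 Estimation of the connection probabilities

**Theorem 2.** *The estimator of Section 3.2 gives*
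$$\mathcal R_+\le C\rho\Big(\frac{kn}p+s\sqrt{kd\ell}\Big),\qquad\mathcal R\le C\rho\Big(\frac{kn}p+\sqrt{ksnd\ell}\Big).$$

Neither bound involves $\gamma$. The second is never of larger order than (1), because $\ell\le1/p$.

**Corollary 1.** *Let $k\ge2$ and $s\le n/4$. If $s\ge16d$ or $\rho\le n^{-1/3}$, then*
$$c\rho\Big(\frac np+s\sqrt d\Big)\le\mathcal R_+\le Ck\rho\Big(\frac np+s\sqrt{d\ell}\Big).$$

The outlier term depends on the degree in the complete graph and almost not at all on $p$. For bounded rank, the outliers do not affect the rate as long as $s\le n/(p\sqrt{d\ell})$, whereas (1) guarantees this only for $s\le n/(pd)$.

The next result shows that the gap between the two bounds of Theorem 2 is real.

**Proposition 1.** *If $3\le k\le\rho s$, then $\mathcal R\ge c\rho\sqrt{ksnd}$ for every $p$.*

For $k>\rho s$ this quantity is smaller than $\rho kn$. At bounded rank, allowing negative homophily multiplies the outlier term by $\sqrt{n/s}$.

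### 4.3 Recovery of the communities

**Theorem 3.** *There are absolute constants $c_1,C_1>0$ such that the following holds in the two-block model when $s\le c_1n$ and $pd\ge C_1\log n$.*

*(i) Algorithm 2 satisfies $\mathbb E\,\mathrm{err}(\hat z)\le Cs/\sqrt{pd}$.*

*(ii) There is an estimator with $\mathbb E\,\mathrm{err}(\hat z)\le C\big(s/\sqrt d+n/(pd)\big)$.*

For fixed $p$ and $16d\le s\le c_1n$, the minimax number of misclassified inliers is therefore of order $s/\sqrt d$. It is attained by solving $O(\log n)$ semidefinite programs of polynomial size. By (ii), the minimax order is unchanged for all $p\ge n/(s\sqrt d)$.

## 5 Conclusion

In sparse homophilic networks of bounded rank, an arbitrary outlier costs $\rho\sqrt d$ in squared error, almost regardless of how many links are missing. In the two-block model it costs $1/\sqrt d$ misclassified inliers.

We do not know whether the factor $\sqrt{k\ell}$ in the homophilic outlier term is needed, or whether Theorem 2 can be attained in polynomial time. Corollary 1 also leaves open the case where $\rho>n^{-1/3}$ and $s<16d$.

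## A Proofs

### A.1 Tools

**(T1)** [2, Corollary 3.12 and Remark 3.13]. Let $Z$ be an $n\times n$ matrix whose entries are independent, or independent up to symmetry. Suppose they are centred, bounded by $1$, and of variance at most $v/n$, where $v\ge(\log n)/3$. Then $\mathbb E\|Z\|_{op}\le C\sqrt v$ and $\mathbb P(\|Z\|_{op}>C\sqrt v)\le n^{-3}$.

**(T2)** [5]. Let $Z=\sup_f|\sum_ef_e(\zeta_e)|$, with independent $\zeta_e$. Suppose the summands are centred, bounded by $b$, and of total variance at most $\sigma^2$. Then $\mathbb P(Z>2\mathbb EZ+C\sigma\sqrt t+Cbt)\le\exp(-t)$.

**(T3)** [7, Lemma 3.1]. For $\varepsilon\le1$, the $n\times n$ matrices of rank at most $r$ and unit Frobenius norm have an $\varepsilon$-net of size at most $(9/\varepsilon)^{(2n+1)r}$.

**(T4)** [3, Theorem X.1.1]. If $P,Q\succeq0$, then $\|P^{1/2}-Q^{1/2}\|_{op}^2\le\|P-Q\|_{op}$.

**(T5)** If $\Delta_{ij}=\langle\alpha_i,\xi_j\rangle$, then $\|\Delta\odot B\|_*\le\max_i\|\alpha_i\|\max_j\|\xi_j\|\,\|B\|_*$. For $B=xy^\top$ this follows from $\|UV^\top\|_*\le\|U\|_F\|V\|_F$, and the singular value decomposition gives the general case.

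### A.2 Proof of Theorem 1

**Construction.** Put
$$u=\Big\lfloor\frac s{16d}\Big\rfloor,\qquad m=\Big\lfloor\sqrt{\frac s{2u}}\Big\rfloor,\qquad\theta=u\rho.$$
Then $um^2\le s/2$ and $um\ge\frac12\sqrt{su/2}\ge s/(16\sqrt d)$.

Let $P_0$ and $P_1$ be the laws of $u$ independent Bernoulli variables with parameters $\rho/2$ and $\rho$ respectively. Pointwise, $P_1\ge(1-\rho)^uP_0\ge(1-\theta)P_0$. Hence there is a probability law $Q$ with

$$P_1=(1-\theta)P_0+\theta Q.\tag{4}$$

Arrange $um^2$ nodes in an $m\times m$ grid of cells of size $u$. Split the remaining nodes, at least $7n/8$ of them, as evenly as possible into $\mathcal C_+$ and $\mathcal C_-$, and let $\mathcal C$ be their union. For $a,b\in[m]$, draw $D_a\subset\mathcal C_-$ and $D'_b\subset\mathcal C_+$, including every node independently with probability $\theta$. Given these sets, draw the following independently.

- Pairs in $\mathcal C$ are linked with probability $\rho$ within $\mathcal C_+$ or $\mathcal C_-$, and $\rho/2$ across.
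- Pairs of grid nodes are linked with probability $\rho$.
- The vector of links from cell $(a,b)$ to $j\in\mathcal C$ has law $Q$ if $j\in D_a\cup D'_b$, and $P_0$ otherwise.

**Every row and column gives a valid model.** Fix $a$ and condition on $D_a$ alone. Take as inliers $\mathcal C\setminus D_a$ together with row $a$, and give that row the label $+$.

The links from cell $(a,b)$ to $j\in\mathcal C_-\setminus D_a$ have law $P_0$. Its links to $j\in\mathcal C_+$ have law $P_1$, by (4). These vectors are independent over $(b,j)$, because the indicators $\mathbf 1\{j\in D'_b\}$ are. They are also independent of the other links between inliers. So the inliers follow the two-block law exactly.

On the event $V_a=\{|D_a|\le s/2\}$ there are at most $s$ outliers, and each community has at least $n/2-s$ nodes. Since $\mathbb E|D_a|\le ud\le s/16$, we have $\mathbb P(V_a)\ge7/8$. The same holds for column $b$, with label $-$, on $V'_b=\{|D'_b|\le s/2\}$.

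**The loss.** Fix an estimator with maximal risk $R$. Let $\Lambda_a$ and $\Lambda'_b$ be its losses against these $2m$ parameters, computed on the same data. Conditioning on $D_a$ or $D'_b$ in each term gives

$$2mR\ge\mathbb E\Big[\sum_a\Lambda_a\mathbf 1_{V_a}+\sum_b\Lambda'_b\mathbf 1_{V'_b}\Big].\tag{5}$$

Let $i$ lie in cell $(a,b)$. The event $V_a\cap V'_b$ has probability at least $3/4$. On it, at least $n/2$ nodes $j\in\mathcal C$ are inliers in both explanations. The two values of $L^*_{ij}$ differ by $\rho/2$, so each such pair contributes at least $\rho^2/8$ to the sum in (5). Thus
$$2mR\ge\frac34\,um^2\cdot\frac n2\cdot\frac{\rho^2}8,$$
which gives the first claim.

For classification, orient $\hat z$ so that it agrees with the labels of at least half of $\mathcal C$. In any valid explanation, $-\hat z$ then misclassifies at least $7n/16-s/2\ge um$ inliers. The loss is therefore at least the number of errors of $\hat z$ on the relevant row or column. Each grid node is misclassified for its row or for its column, so (5) gives $2mR\ge\frac34um^2$. ∎

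### A.3 Proof of Theorem 2

Let $\phi(t)=t-t^2/(12\rho)$. We use two lemmas, proved in Section A.7.

**Lemma 1.** *Assume (2), and that $\sum_a\pi_ag(a)\le G$ for every $\pi$. Let $a$ be an expert with $\kappa_e(a,\cdot)=0$ for all $e\notin I$, and put $\delta^b=F^a-F^b$. Conditionally on $A$ and on the inputs of Algorithm 1,*
$$\mathbb E\Big[\sum_{e,b}\hat\pi_b\kappa_e(a,b)\Big\{\frac{(\delta^b_e)^2}4-2(F^a_e-L^*_e)^2+\Sigma_e\phi(\delta^b_e)\Big\}+\frac{g(a)}2\Big]\le G+\frac{C\rho}p\log|\mathcal A|,$$
*where the expectation is over the draws of the algorithm, and $\kappa$ and $g$ are evaluated at $\hat\pi$.*

Let $\mathcal K$ be the set of matrices $\Delta$ of rank at most $2k$ with $\|\Delta\|_\infty\le\rho$ and $\|\Delta\|_F^2\le8k\lambda^2$.

**Lemma 2.** *With probability at least $1-n^{-3}$, the following holds for all product sets $R_1,\dots,R_N\subset I$ and all $\Delta^1,\dots,\Delta^N\in\mathcal K$. If $E_l$ is the off-diagonal part of $R_l\setminus\bigcup_{l'<l}R_{l'}$, then*
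$$\Big|\sum_l\sum_{e\in E_l}\Sigma_e\phi(\Delta^l_e)\Big|\le\frac18\sum_l\|\Delta^l_{|E_l}\|_F^2+C\rho Nkn\ell.$$

Let $\mathcal E$ be the event on which:

- the conclusion of Lemma 2 holds;
- $\|\Sigma\|_{op}\le C\sqrt d$ and $\|(Y-L^*)_{|I}\|_{op}\le\lambda$;
- $\Omega^1$ and $\Omega^2$ each contain at least $M$ pairs.

By (T1) and Chernoff's inequality, $\mathbb P(\mathcal E^c)\le Cn^{-3}$. The loss never exceeds $4\rho^2n^2$, so $\mathcal E^c$ is negligible. From now on we work on $\mathcal E$, conditionally on $A$, $\Omega^0$ and the sizes of $\Omega^1,\Omega^2$.

The set $\mathcal I$ is admissible. For admissible $J,J'$, the triangle inequality gives

$$\|(L_J-L^*)_{|(J\cap\mathcal I)^2}\|_{op}\le2\lambda,\qquad\|(L_J-L_{J'})_{|(J\cap J')^2}\|_{op}\le2\lambda.\tag{6}$$

Both matrices have rank at most $2k$, so they belong to $\mathcal K$. In particular the loss on $J_0\times J_0$ is at most $8k\lambda^2\le C\rho kn/p$. It remains to bound the loss on $(T\cap\mathcal I)\times\mathcal I$. Define
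$$r_i=\sum_{j\in\mathcal I}(X-L^*)_{ij}^2,\qquad\Phi=\sum_{i\in T\cap\mathcal I}(r_i-\tau/4)_+.$$

**Analysis of Step 2.** In the general model $\Phi=0$. We show that in the homophilic model

$$\mathbb E\Phi\le C\rho\big(s\sqrt d+kn/p\big).\tag{7}$$

*A good expert exists.* Let $K=J_0\cap\mathcal I$ and write $L^*_{ij}=\langle v_i,v_j\rangle$. Let $V$ and $U$ have rows $v_j$ and $\xi_j$, $j\in K$. Fix $i\in\mathcal I$. By polar decomposition, there are vectors $y,\beta$ with $\|\beta\|\le\|y\|\le\|v_i\|\le\sqrt\rho$ such that
$$Vv_i=(VV^\top)^{1/2}y,\qquad(UU^\top)^{1/2}y=U\beta.$$
By (T4) and (6), $\|Vv_i-U\beta\|^2\le2\lambda\rho$. Rounding $\beta$ to $\beta^*_i\in\mathcal B$ moves $U\beta$ by at most $\rho\sqrt s$. Adding the columns in $T\cap\mathcal I$, we obtain

$$\sum_{j\in\mathcal I}\big(L^*_{ij}-\langle\beta^*_i,\xi_j\rangle\big)^2\le4\lambda\rho+3\rho^2s\le\tau_0.\tag{8}$$

We apply Lemma 1 to $a=(\mathcal I,\beta^*)$, with $\beta_i^*$ arbitrary for outliers, and $G=\rho s\sqrt d$. Put
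$$\chi^b_i=\frac{\mathbf 1\{a,b\text{ conflict on row }i\}}{\bar w_i},\qquad\Gamma=\sum_{i,b}\hat\pi_b\chi^b_i\|\delta^b_i\|^2.$$

*The signal.* At most $2s$ columns lie outside $\mathcal I\cap J_b$, and $\|\delta^b\|_\infty\le2\rho$. On a row of conflict, (8) shows that the first two terms in the braces of Lemma 1 sum to at least
$$\tfrac14\|\delta^b_i\|^2-2\rho^2s-2\tau_0\ge\tfrac18\|\delta^b_i\|^2.$$
Their total contribution is thus at least $\Gamma/8$.

*The noise.* The third term equals $Z_1-Z_2$, where
$$Z_1=\sum_{i,b}\hat\pi_b\chi^b_i\sum_{j}\Sigma_{ij}\phi(\delta^b_{ij}),\qquad Z_2=\sum_{i,b}\hat\pi_b\chi^b_i\sum_{j\notin J_b}\Sigma_{ij}\phi(\delta^b_{ij}).$$
If $\Delta_{ij}=\langle\alpha_i,\xi_j\rangle$ with $\|\alpha_i\|\le2\sqrt\rho$, and $\phi$ acts entrywise, then (T5) gives

$$\|\phi(\Delta)\|_*\le2\sqrt k\,\|\Delta\|_F,\qquad\|\phi(\Delta)\odot xy^\top\|_*\le3\rho\|x\|\|y\|.\tag{9}$$

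Form a random matrix $\Delta$ whose row $i$ is $\delta^b_i$ with probability $\hat\pi_b\chi^b_i$, and $0$ with the remaining probability. It has the form required in (9). The mean of $\langle\Sigma,\phi(\Delta)\rangle$ is $Z_1$, and the mean of $\|\Delta\|_F^2$ is $\Gamma$. Hence
$$|Z_1|\le C\sqrt{kd\,\Gamma}\le\Gamma/16+Ckd.$$
For $Z_2$, apply (9) to $\delta^b$, with $x=\chi^b$ and $y$ the indicator of $[n]\setminus J_b$. Since $\sum_b\hat\pi_b\|\chi^b\|^2\le\sum_{i\in T\cap\mathcal I}1/\bar w_i$, we get
$$|Z_2|\le C\rho\sqrt d\,\Big(s\sum_{i\in T\cap\mathcal I}\frac1{\bar w_i}\Big)^{1/2}\le\frac{g(a)}4+C\rho s\sqrt d.$$

*Conclusion.* We have $\log|\mathcal A|\le n+sk\log(3\sqrt{n/s})\le Ckn$, so Lemma 1 yields
$$\mathbb E[\Gamma+g(a)]\le C\rho(s\sqrt d+kn/p).$$
Let $i\in T\cap\mathcal I$, and let $b$ be the expert drawn for this row. By (8), $r_i\le2\|\delta^b_i\|^2+2\tau_0$. This is at most $42\tau_0=\tau/4$ unless $a$ and $b$ conflict on row $i$. Given $\hat\pi$, the rows with $w_i\ge d^{-1/2}$ therefore contribute at most $2\Gamma$ to the mean of $\Phi$. Each other row has $r_i\le4\rho d=4\rho\sqrt d/\bar w_i$, so these rows contribute at most $4g(a)$. This proves (7).

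**Analysis of Step 3.** Condition also on $X$, and note that $\tau\ge\rho^2s$ in both models.

*The average bonus.* Fix $i\in T$ with $q_i=\pi\{J:i\in S_J\}>0$. Each $J$ omits at most $s$ nodes, so $\sum_{j\ne i}(q_i-W_{ij})\le q_is$. Hence at most $2s$ columns $j\ne i$ have $W_{ij}<q_i/2$. Each of them contributes at most $4\rho^2W_{ij}(1-W_{ij})^N\le4\rho^2/N$ to $\sum_J\pi_Jg(J)$. The other columns together contribute at most $q_i(1-q_i/2)^N\tau\le2\tau/N$. We may therefore take $G=10s\tau/N$.

*Rows in $S_{\mathcal I}$.* Apply Lemma 1 to the expert $\mathcal I$. For $e\in\mathcal W_{\mathcal I}$, the number $\hat\pi_J\kappa_e(\mathcal I,J)$ is the probability that $\widehat L_e$ is supplied by $J$. The probability that it is supplied by $X$ is $(1-W_e)^N$.

Bound the noise by Lemma 2, with
$$R_l=(S_{\mathcal I}\cap S_{J_l})\times(\mathcal I\cap J_l),\qquad\Delta^l=(L_{\mathcal I}-L_{J_l})_{|(\mathcal I\cap J_l)^2}.$$
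These matrices lie in $\mathcal K$ by (6). Since $\|L_{\mathcal I}-L^*\|_F^2\le8k\lambda^2$ and there are at most $2^n$ experts,

$$\frac18\,\mathbb E\|(\widehat L-L_{\mathcal I})_{|\mathcal W_{\mathcal I}}\|_F^2\le16k\lambda^2+C\rho Nkn\ell+\frac{10s\tau}N+\frac{C\rho n}p.\tag{10}$$

The diagonal adds at most $4\rho^2n$ to the loss.

*The other rows.* Let $i\in(T\cap\mathcal I)\setminus S_{\mathcal I}$, and put
$$y_i=\sum_{j\in\mathcal I}(L_{\mathcal I}-X)_{ij}^2>\tau,\qquad r'_i=\|(L_{\mathcal I}-L^*)_i\|^2.$$
The first $J_l$ with $i\in S_{J_l}$, if there is one, supplies all but at most $s$ off-diagonal entries of the row. Hence $\|\widehat L_i-X_i\|^2\le\tau+4\rho^2s\le5y_i$, and so $\sum_{j\in\mathcal I}(\widehat L-L_{\mathcal I})_{ij}^2\le12y_i$. Moreover,
$$y_i\le2y_i-\tau\le4(r_i-\tau/4)_++4r'_i,\qquad\sum_ir'_i\le8k\lambda^2.$$

Combining these bounds with (10), the choice of $N$ and $\ell\le1/p$, we find
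$$\mathbb E\|(\widehat L-L^*)_{|I}\|_F^2\le C\Big(\frac{\rho kn}p+\sqrt{\rho kn\ell\,s\tau}+\mathbb E\Phi\Big).$$

For $\tau=4\rho^2n$ this is the bound on $\mathcal R$. In the homophilic model, the middle term is at most
$$C\rho s\sqrt{kd\ell}+C\big(\rho kn\sqrt{\ell/p}\big)^{1/2}\big(\rho s\sqrt{d\ell}\big)^{1/2}\le C\rho\big(s\sqrt{kd\ell}+kn/p\big),$$
and (7) completes the proof. ∎

### A.4 Proof of Corollary 1

The upper bound follows from Theorem 2. For the lower bound we first show that $\mathcal R_+\ge c\rho n/p$.

Take no outliers and $L^*=\rho vv^\top$, where $v_i=1$ for $i\le n/2$, $v_i\in\{1-\varepsilon,1\}$ otherwise, and $\varepsilon=1/(4\sqrt{pd})$. Changing one free coordinate moves at most $n$ edge probabilities, all in $[\rho/4,1/2]$, by at most $\rho\varepsilon$. The resulting Kullback–Leibler divergence is at most $8pd\varepsilon^2=1/2$. Assouad's lemma, applied to the loss between the two halves, gives $\mathcal R_+\ge cn^2\rho^2\varepsilon^2\ge c\rho n/p$.

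If $s\ge16d$, Theorem 1 supplies the other term. If $s<16d$ and $\rho\le n^{-1/3}$, then $s\sqrt d\le16n$ and the first term suffices. ∎

### A.5 Proof of Proposition 1

Take $q=\lfloor(k-1)/2\rfloor$ disjoint $m\times m$ grids with cells of size $u=\lfloor1/\rho\rfloor$, where $m=\lfloor\sqrt{s/(qu)}\rfloor\ge1$. They contain at most $s$ nodes. Let $\mathcal C$ be the set of remaining nodes.

With this $u$, the laws $P_0,P_1$ of Section A.2 are at total variation distance at most $1/2$. So there is a probability law $Q\le2\min(P_0,P_1)$.

For each grid and each $j\in\mathcal C$, draw independent fair bits $x_{aj}$ and $y_{bj}$, $a,b\in[m]$. Draw the links from cell $(a,b)$ to $j$ from $Q$ if $x_{aj}\ne y_{bj}$, and from $2P_x-Q$ if both bits equal $x$. Link all other pairs with probability $\rho/2$. All draws are independent given the bits.

Averaging over $y_{bj}$ gives the law $P_{x_{aj}}$. Hence, conditionally on the bits $x_{aj}$ for one fixed $a$, the set $\mathcal C$ together with row $a$ of every grid is a valid inlier set. Here $L^*_{ij}=\rho(1+x_{aj})/2$ between such a row and $j\in\mathcal C$, and $L^*_{ij}=\rho/2$ for all other inlier pairs. The rank is at most $2q+1\le k$. The same holds for columns.

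For a grid node and $j\in\mathcal C$, the two targets differ by $\rho/2$ with probability $1/2$. As in (5),
$$2m\mathcal R\ge qum^2\cdot\frac n2\cdot\frac{\rho^2}{16},$$
so $\mathcal R\ge c\rho^2n\sqrt{qus}\ge c\rho\sqrt{ksnd}$. ∎

### A.6 Proof of Theorem 3

**Part (i).** By (T1) and Chernoff's inequality, the following holds with probability at least $1-Cn^{-3}$. First, $\|(\bar Y-pL^*)_{|I}\|_{op}\le\bar\lambda$. Second, every inlier has between $0.45\bar d$ and $0.55\bar d$ observed inlier neighbours in its own community, and at most $0.3\bar d$ in the other. We work on this event.

*Initialisation.* The program is feasible: take $o$ and $W$ to be the indicators of the outliers and of $I$, and $F=pL^*$. For any solution, put $E=F-pL^*$, so that $\|E\|_\infty\le p\rho$. For $x,y\in[-1,1]^n$,
$$|x^\top Ey|\le2\bar\lambda n+\sum_{(i,j)\in I}(o_i+o_j)\bar Y_{ij}+2s\bar d\le2\bar\lambda n+4s\bar d.$$
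Consequently,
$$\|E\|_{op}^4\le\sum_{a,b}E_{ab}\sum_{i,j}E_{bi}E_{ij}E_{ja}\le\bar d^{\,4}\Big(\frac{2\bar\lambda}{\bar d}+\frac{4s}n\Big).$$
Extend $z$ by zero. In operator norm, $F-\frac34p\rho\mathbf 1\mathbf 1^\top$ is within $\|E\|_{op}+\bar d\sqrt{2s/n}$ of $\frac14p\rho zz^\top$, whose non-zero eigenvalue is at least $\bar d/5$. For $c_1$ small and $C_1$ large, the Davis–Kahan theorem shows that at most $n/100$ inliers are misclassified, after changing the sign of $z$ if necessary.

*One round.* Suppose $t\le n/100$ inliers are misclassified. Let $B$ consist of them and of the outliers, so that $|B|\le s+t\le n/50$. Let $\mathcal G$ be the set of inliers with at least $0.4\bar d$ observed neighbours in their own community outside $B$. We count three kinds of inliers.

(a) If $i\in\mathcal I\setminus\mathcal G$, the $i$-th coordinate of $(\bar Y-pL^*)_{|I}\mathbf 1_B$ is at least $0.03\bar d$. This vector has squared norm at most $\bar\lambda^2|B|$. Hence $|\mathcal I\setminus\mathcal G|\le C|B|/\bar d$.

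(b) For $i\in\mathcal G$, put $\omega_{iz_i}=1$, and let $h_{iz_i}$ be the row $(\bar Y-pL^*)_i$ restricted to the community of $i$ minus $B$. Set all other weights to zero. These rows form a block-diagonal matrix whose blocks are submatrices of $(\bar Y-pL^*)_{|I}$, so this point is feasible in (3).

Let $\vartheta=\bar d^{-1/2}$, and let $w_i=\omega_{i+}+\omega_{i-}$ at the optimum. By convexity we may mix the optimum with the feasible point above, giving the latter weight $\vartheta$. This raises the term of each $i\in\mathcal G$ to $\vartheta$, and lowers each other term by at most $\vartheta^2$. By optimality,
$$\sum_{i\in\mathcal G}(\vartheta-w_i)_+\le\vartheta^2(n-|\mathcal G|).$$
So at most $2\vartheta(n-|\mathcal G|)$ nodes of $\mathcal G$ have $w_i<\vartheta/2$.

(c) Let $i\in\mathcal I$ and $h=y-f\in H_{i,-z_i}$. The mass of $y$ outside $B$ is at most $0.3\bar d$, so $\langle h,\mathbf 1_B\rangle\ge0.08\bar d$. Testing the constraint in (3) against $\mathbf 1_B$ gives
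$$\sum_{i\in\mathcal I}\omega_{i,-z_i}\le C|B|/\bar d.$$
An inlier with $w_i\ge\vartheta/2$ that is misclassified after the round has $\omega_{i,-z_i}\ge\vartheta/4$. There are at most $C|B|/\sqrt{\bar d}$ such inliers.

The new number of errors is therefore at most $C(s+t)/\sqrt{\bar d}$. For $C_1$ large this is at most $(s+t)/2\le n/100$, so the argument can be iterated. The last round leaves at most $Cs/\sqrt{\bar d}+n^{-2}$ errors.

**Part (ii).** Run Steps 1 and 2 of Section 3.2, allowing only two-block matrices $L_J$, and work on $\mathcal E$. Let $z^0$ be the labels of $L_{J_0}$. Up to sign, they differ from $z$ at $t\le|K|/2$ nodes of $K=J_0\cap\mathcal I$. By (6), $\rho^2t|K|/4\le16\lambda^2$, so $t\le Cn/(pd)$.

Use $z^0$ on $J_0$. Give $i\in T$ the sign $\sigma$ for which the vector $(\rho(3+\sigma z^0_j)/4)_{j\in J_0}$ is closest to $X_i$. The two vectors are at squared distance $\rho^2|J_0|/4$. For an inlier, the correct one is within squared distance $2r_i+C\rho^2(s+t)$ of $X_i$.

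For $c_1$ small and $C_1$ large, an error therefore implies $r_i\ge\rho^2n/40$, while $\tau/4\le\rho^2n/80$. At most $80\Phi/(\rho d)$ inliers in $T$ are misclassified, and (7) completes the proof. ∎

### A.7 Proofs of auxiliary lemmas

**Proof of Lemma 1.** By (2), $|x_e(a)|\le1/4$. Symmetry of $\kappa$ gives $\sum_a\pi_ax_e(a)=0$. The final total weight is therefore at most $|\mathcal A|\exp(MG/(48\rho n^2))$, and so is the final weight of $a$.

For $|x|\le1/4$ and $0\le y\le1/4$, we have $\log(1+x+y)\ge x-2x^2+y/2$. Since the masks are independent of $A$, each $e_t$ is uniform given $A$ and the past. Taking logarithms and expectations gives

$$\mathbb E\Big[48\rho\sum_e\big(x_e(a)-2x_e(a)^2\big)+\frac{g(a)}2\Big]\le G+\frac{48\rho n^2}M\log|\mathcal A|,\tag{11}$$

where $n^2/M\le24/p$.

Only pairs $e\in I$ contribute. Fix such a pair and an expert $b$. Write $\delta=\delta^b_e$ and $\psi_b=\delta\,(A_e-(F^a_e+F^b_e)/2)$. Then
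$$\psi_b=\delta\Sigma_e+\delta(L^*_e-F^a_e)+\frac{\delta^2}2\ge\delta\Sigma_e+\frac{3\delta^2}8-2(F^a_e-L^*_e)^2,$$
$$\frac{\psi_b^2}{24\rho}\le\frac{\delta^2(A_e+\rho^2)}{12\rho}\le\frac{\delta^2\Sigma_e}{12\rho}+\frac{\delta^2}8.$$
By (2) and the Cauchy–Schwarz inequality,
$$48\rho\big(x_e(a)-2x_e(a)^2\big)\ge\sum_b\hat\pi_b\kappa_e(a,b)\Big(\psi_b-\frac{\psi_b^2}{24\rho}\Big).$$
Substituting these three bounds into (11) proves the lemma. ∎

**Proof of Lemma 2.** By (T3), $\mathcal K$ has a $\sqrt{kd}$-net $\mathcal N\subset\mathcal K$ in Frobenius norm with $\log|\mathcal N|\le Ckn\ell$. Fix the sets $R_l$ and net points $\bar\Delta^l$, and put $v=\sum_l\|\bar\Delta^l_{|E_l}\|_F^2$.

We treat the pairs above and below the diagonal separately, so that the $\Sigma_e$ are independent. Let $E'_l$ be the corresponding half of $E_l$, and let
$$Z=\sup\Big|\sum_l\sum_{e\in E'_l}\Sigma_e\phi(\Delta^l_e)\Big|,$$
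the supremum being over $\Delta^l\in\mathcal K$ with $\|\Delta^l-\bar\Delta^l\|_F^2\le kd$. These differences have nuclear norm at most $2k\sqrt d$.

The function $\phi$ vanishes at $0$ and is $2$-Lipschitz on $[-\rho,\rho]$. Subtract the value of the sum at $(\bar\Delta^l)$, then apply symmetrisation and contraction [15, Lemma 6.3 and Theorem 4.12], with a matrix $\epsilon$ of independent signs. By (T1),
$$\mathbb EZ\le2\sqrt{\rho v}+Ck\sqrt d\sum_l\mathbb E\|(\epsilon\odot\Sigma)_{|E'_l}\|_{op}\le2\sqrt{\rho v}+CNkd.$$

The summands are bounded by $2\rho$ and have total variance at most $8\rho(v+Nkd)$. Applying (T2) with $t=C'Nkn\ell$ gives
$$Z\le v/32+C\rho Nkn\ell$$
with probability at least $1-\exp(-t)$. For $C'$ large, this allows a union bound over the two halves and the at most $4^{nN}|\mathcal N|^N$ choices of sets and net points. Finally, $v\le2\sum_l\|\Delta^l_{|E_l}\|_F^2+2Nkd$, which gives the claim. ∎
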